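# Recovery and collapse of the cross-entropy method at fixed sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilevel cross-entropy (CE) method learns a Gaussian importance sampler for a rare event by repeated weighted moment matching. For smooth rare events its weights are heavy-tailed, so a long run with a fixed number $M$ of samples per level cannot avoid grossly inaccurate updates. We study whether the method survives them, for standard Gaussian inputs in $\mathbb R^N$ and levels that are not allowed to decrease. First, suppose that the level sets are convex and that the method with exact moments advances by a fixed margin. We prove that a sample size depending only on the dimension, the elite fraction and the margin suffices, however small the probability $P$ is. The expected number of iterations is $O(1+\log(1/P))$, and the relative error tends to zero in probability as $M\to\infty$, uniformly over these events. Second, we prove that in large dimension this sample size must be at least exponential in $N$. If $M\le e^{c_0N}$, then for every $C^2$ parameter-to-event map with nonzero gradient at the origin, the probability that the method ever terminates tends to zero in the small-noise limit.

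## 1. Introduction

Importance sampling (IS) can estimate a very small probability from few samples, provided that a good proposal is available. Large deviation theory constructs such proposals from derivatives at the instanton, the most likely point of the event. Li, Reimann, Schorlepp and Stadler [1] recently showed, up to truncations, that suitable instanton-based samplers need only a bounded number of samples as the noise strength $\varepsilon$ tends to zero.

The CE method [2, 3] is a standard alternative that needs no derivatives. It passes through a sequence of increasingly rare events, and fits each proposal to weighted samples from the previous one. In the experiments of [1], a subspace CE sampler has a median error that does not grow as $\varepsilon\downarrow0$, together with occasional large outliers. This raises the question of whether a bounded number of samples per level also suffices for CE, once the errors made while learning are taken into account.

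### 1.1. Motivating example: a Gaussian tail

The outliers are traced in [1] to a mismatch of tails. After rescaling, a Gaussian variable conditioned to be large is approximately exponential, and its CE fit is $\mathcal N(1,1)$. A sample lying $g$ standard deviations above the mean of this fit has weight $\sqrt{2\pi}\,e^{g^2/2-g-1}$. Among $M$ samples, one weight therefore exceeds $M$ with probability $\exp(-(1+o(1))\sqrt{2\log M})$.

This probability does not depend on $\varepsilon$, whereas the number of levels is of order $1/\varepsilon$. For fixed $M$, one must therefore expect many iterations in which a single sample dominates and the fitted covariance shrinks drastically. A law of large numbers combined with a union bound over the levels says nothing in this regime. What matters is whether the covariance grows back.

### 1.2. Main questions and contributions

The first question is whether one sample size can serve for arbitrarily rare events. Theorem 3.1 shows that it can, when the level sets are convex, the levels are kept nondecreasing, and a margin condition holds for the exact CE update. The theorem is nonasymptotic and needs no differentiability. The algorithm uses no smoothing, weight clipping or covariance regularization.

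The margin condition holds for every convex problem if the elite fraction is small enough in terms of $N$. For smooth concave maps and small $\varepsilon$, it holds for every elite fraction up to $0.4$ (Proposition 3.2).

The second question is how large this sample size must be. Theorem 4.1 shows that, for large $N$ and $M\le e^{c_0N}$, a sufficiently shrunken covariance is likely to keep shrinking forever. As $\varepsilon\downarrow0$, the method then stalls at distance $O(\sqrt\varepsilon)$ from its starting point. This holds for every $C^2$ map with nonzero gradient at the origin, including linear maps.

### 1.3. Related literature

Homem-de-Mello and Rubinstein [4] obtain finite termination for a fixed event. Their method forces the levels upward by adapting the elite fraction and enlarging the sample.

The closest quantitative results are due to Beh, Simatos and coauthors. In [5], polynomially many samples are shown to suffice as $N\to\infty$ when $P$ stays bounded away from zero. Under the same restriction, [6] finds a phase transition for a single covariance update and describes the case $P\to0$ as essentially unknown. In [7], which refines the criterion of Chatterjee and Diaconis [8], the *exactly* fitted Gaussian is shown to give a consistent estimator for rare half-spaces whenever $M\to\infty$. General sets are left open there. Theorem 3.1 treats convex sets in fixed dimension and includes the whole learning phase. Theorem 4.1 is compatible with [5], because the limits are taken in the opposite order.

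Remedies for CE include dimension reduction [9, 10] and constrained mixtures [11]. Non-Gaussian proposals built from the instanton appear in [1, 12]. Without a geometric assumption such as convexity, black-box samplers can miss the dominant part of an event [13].

Several of our ingredients have precedents. The degeneracy of a single set of high-dimensional weights is known from particle filtering [14]. In optimization, reweighting by the inverse sampling density was proposed in [15] as a cure for premature convergence, and the same effect underlies our recovery argument. We also use drift estimates in the spirit of [16] and the integration by parts for Gibbs weights familiar from spin glasses [17].

### 1.4. Organization

Section 2 defines the problem and the algorithm. Section 3 treats recovery, Section 4 treats collapse, and Section 5 discusses limitations. The proofs are in Appendices A and B.

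## 2. Problem formulation and the cross-entropy estimator

### 2.1. Rare-event problem

Let $\pi=\mathcal N(0,\mathrm{Id}_N)$ and $f:\mathbb R^N\to\mathbb R$. We estimate $P=\pi(f\ge z)$. The small-noise problem of [1] is the case
$$f(y)=F(\sqrt\varepsilon\,y),\qquad z>F(0).\tag{2.1}$$

Write $K_\gamma=\{f>\gamma\}$. For a set $K$ of positive measure, let $\pi_K=\pi(\cdot\mid K)$, and let $q_K$ be the Gaussian with the mean and covariance of $\pi_K$. This is the exact CE fit to $K$.

### 2.2. The multilevel CE method

Fix an elite fraction $\rho\in(0,1/2)$ and a sample size $M>N/\rho$, and put $k=\lceil\rho M\rceil$.

**Algorithm 1.** Start from $q_0=\pi$ and $\gamma_0=-\infty$. For $t=0,1,\dots$:

1. Draw $Y_1,\dots,Y_M$ independently from $q_t$. Let $\gamma_{t+1}$ be the maximum of $\gamma_t$ and the $(k+1)$-st largest of the values $f(Y_i)$.
2. If $\gamma_{t+1}\ge z$, set $T=t$, draw $M$ new samples $\tilde Y_i$ from $q_t$, and return
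$$\widehat P=\frac1M\sum_{i=1}^M\mathbb 1_{\{f(\tilde Y_i)\ge z\}}\frac{d\pi}{dq_t}(\tilde Y_i).$$
3. Call $Y_i$ *elite* if $f(Y_i)>\gamma_{t+1}$. If there are at most $N$ elites, the step is *idle* and $q_{t+1}=q_t$. Otherwise, give the elites normalized weights $W_i\propto(d\pi/dq_t)(Y_i)$ and set $q_{t+1}=\mathcal N(m_{t+1},\Sigma_{t+1})$, where
$$m_{t+1}=\sum_iW_iY_i,\qquad \Sigma_{t+1}=\sum_iW_i(Y_i-m_{t+1})^{\otimes2}.$$

We set $T=\infty$ if the algorithm never stops. This is the usual Gaussian CE method, except that the maximum in step 1 prevents the level from falling. Idle steps can occur only when this safeguard is active.

**Assumption 2.1** (convexity and margin).

(i) The function $f$ is continuous, every $K_\gamma$ is convex, every set $\{f=\gamma\}$ has Lebesgue measure zero, and $P>0$.

(ii) For some $\beta>0$, we have $q_{K_\gamma}(K_\gamma)\ge\rho+\beta$ for all $\gamma<z$.

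With exact moments and quantiles, the method advances beyond the level $\gamma$ precisely when $q_{K_\gamma}(K_\gamma)>\rho$. Condition (ii) asks for this inequality with a uniform margin. It involves no sampling error.

## 3. Recovery analysis for convex events

### 3.1. A sample size independent of the rarity

**Theorem 3.1** (Uniform convergence). *There are $M_0,C,c>0$, depending only on $N$, $\rho$ and $\beta$, with the following property. Under Assumption 2.1, for every $M\ge M_0$, Algorithm 1 satisfies*
$$\mathbb E[T]\le C\Big(1+\log\frac1P\Big),\qquad \mathbb P\Big(\Big|\frac{\widehat P}{P}-1\Big|>e^{-c\sqrt{\log M}}\Big)\le e^{-c\sqrt{\log M}}.$$

A prescribed relative accuracy and confidence thus cost $O(1+\log(1/P))$ evaluations of $f$ in expectation, including the learning phase. The estimator is unbiased. The error bound is in probability because the variance can be infinite.

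The proof uses $\mathrm{KL}(q_t\|\pi)$ as a Lyapunov function. Up to corrections, this is minus the logarithm of the $\pi$-mass covered by the proposal. The samples explore an ellipsoid of about $\sqrt{2\log M}$ standard deviations. If the proposal covers only a small part of the current target, log-concavity forces this ellipsoid to contain much more mass than its core does. The gain outweighs the expected loss caused by large weights, so the proposal recovers. A renewal estimate then shows that the final level is unlikely to be crossed during a recovery.

### 3.2. The margin condition

**Proposition 3.2** (Verification of the margin).

(i) *There is $c_N>0$, depending only on $N$, such that Assumption 2.1(i) implies Assumption 2.1(ii) with $\beta=c_N/2$ whenever $\rho\le c_N/2$.*

(ii) *Let $F$ be concave, of class $C^2$, and not constant on any open set. Let $F(0)<z<\sup F$ and $\rho\le0.4$. For all sufficiently small $\varepsilon$, problem (2.1) satisfies Assumption 2.1 with $\beta=0.04$.*

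By (i), each dimension admits one choice of $\rho$ and $M$ that works for all problems satisfying Assumption 2.1(i). In case (ii), the expected number of iterations is $O(1/\varepsilon)$, and $M_0$ depends on neither $F$, $z$ nor $\varepsilon$.

## 4. Collapse analysis in the small-noise limit

**Theorem 4.1** (Collapse). *For every $\rho\in(0,1/2)$ there are $c_0,N_0>0$ with the following property. Let $N\ge N_0$ and $N/\rho<M\le e^{c_0N}$. Let $F$ be measurable and $C^2$ near the origin, with $\nabla F(0)\ne0$, and let $z>F(0)$. Then Algorithm 1 for problem (2.1) satisfies*
$$\lim_{\varepsilon\downarrow0}\mathbb P(T<\infty)=0.$$
*Moreover, for each $\delta>0$ there is $r<\infty$ such that, for all small $\varepsilon$, with probability at least $1-\delta$ every sample ever drawn satisfies $|Y|\le r$. Both statements also hold without the safeguard in step 1.*

When the proposal is very narrow, the density of $\pi$ is nearly constant across it. The weight of a standardized sample $g$ is then nearly proportional to $e^{|g|^2/2}$. If $\log M$ is a small multiple of $N$, the elite of largest norm typically takes almost all of the weight, and the next proposal is narrower still. The steps of the mean become summable.

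For the maps of Proposition 3.2(ii), with $\rho\le 0.4$ and large $N$, the two theorems combine. Some finite sample size works for all small $\varepsilon$, and every such sample size exceeds $e^{c_0N}$.

## 5. Discussion and outlook

At fixed sample size, the success of CE on very rare events is a question of stability. For convex events satisfying the margin condition, enough samples make every inaccurate update temporary. For smooth small-noise problems in high dimension, subexponentially many samples lead to permanent collapse. This supports fitting covariances only in small subspaces [9, 10], or taking them from the local geometry [1, 12].

Three limitations remain. Our proof does not give a singly exponential bound on $M_0$, so we do not know whether the critical sample size is $e^{\Theta(N)}$. Theorem 4.1 gives no useful bound on how small $\varepsilon$ must be. Finally, Theorem 3.1 uses the monotonicity of the levels, and we have not proved it without that safeguard.

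## References

1. M. Li, H. Reimann, T. Schorlepp, G. Stadler, *Beyond exponential tilting: sharp asymptotics and improved importance sampling for rare events*, arXiv:2610.27434.
2. R. Y. Rubinstein, *Optimization of computer simulation models with rare events*, European J. Oper. Res. 99 (1997).
3. P.-T. de Boer, D. P. Kroese, S. Mannor, R. Y. Rubinstein, *A tutorial on the cross-entropy method*, Ann. Oper. Res. 134 (2005).
4. T. Homem-de-Mello, R. Y. Rubinstein, *Estimation of rare event probabilities using cross-entropy*, Proc. Winter Simulation Conference (2002).
5. J. Beh, Y. Shadmi, F. Simatos, *Insight from the Kullback–Leibler divergence into adaptive importance sampling schemes for rare event analysis in high dimension*, Ann. Appl. Probab. 35 (2025).
6. J. Beh, J. Morio, F. Simatos, *Phase transition for conditional covariance matrices estimated by importance sampling, and implications for cross-entropy schemes in high dimension*, arXiv:2511.11351.
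7. J. Beh, E. Flayac, J. Morio, F. Simatos, *Consistency considerations for rare-event importance sampling*, arXiv:2611.10094.
8. S. Chatterjee, P. Diaconis, *The sample size required in importance sampling*, Ann. Appl. Probab. 28 (2018).
9. F. Uribe, I. Papaioannou, Y. Marzouk, D. Straub, *Cross-entropy-based importance sampling with failure-informed dimension reduction for rare event simulation*, arXiv:2006.05496.
10. S. Tong, G. Stadler, *Large deviation theory-based adaptive importance sampling for rare events in high dimensions*, arXiv:2209.06278.
11. P. Lorek et al., *Robust importance sampling for rare events via constrained Gaussian mixtures*, arXiv:2610.07485.
12. Q. Wang, A. Katsevich, S. Tong, *Geometry-informed importance sampling for rare events*, arXiv:2610.27442.
13. M. Arief et al., *Certifiable deep importance sampling for rare-event simulation of black-box systems*, arXiv:2111.02204.
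14. T. Bengtsson, P. Bickel, B. Li, *Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems*, IMS Collections 2 (2008).
15. F. Teytaud, O. Teytaud, *Why one must use reweighting in estimation of distribution algorithms*, Proc. GECCO (2009).
16. B. Hajek, *Hitting-time and occupation-time bounds implied by drift analysis with applications*, Adv. Appl. Probab. 14 (1982).
17. M. Talagrand, *Spin Glasses: A Challenge for Mathematicians*, Springer (2003).
18. A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged) 34 (1973).
19. L. Lovász, M. Simonovits, *Random walks in a convex body and an improved volume algorithm*, Random Structures Algorithms 4 (1993).
20. L. Lovász, S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms 30 (2007).
21. A. Carbery, J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett. 8 (2001).

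## Appendix A. Proofs for the recovery analysis

The following conventions apply in both appendices. We continue the iteration forever by ignoring step 2. A *state* is a pair $(q,\gamma)$ with $q=\mathcal N(m,\Sigma)$. Primes denote the next state, and one-step probabilities are conditional on the present state.

Write $\Sigma=AA^\top$ and $Y_i=m+Ag_i$, with standard Gaussian $g_i$, and put $H(y)=|y|^2/2$. In a non-idle step,
$$W_i\propto e^{|g_i|^2/2-H(Y_i)},\qquad \Sigma'=ASA^\top,\qquad S=\tfrac12\sum_{i,j}W_iW_j(g_i-g_j)^{\otimes2}.\tag{A.1}$$
The matrix $S$ is almost surely nonsingular.

In this appendix $L=\log M$. Constants depend only on $N,\rho,\beta$ and on any displayed parameter, and $M$ is large in terms of them. We put $K=K_\gamma$ and $\lambda=-\log\pi(K)$.

### A.1. Preliminaries

We use three facts about a log-concave probability measure $\nu$ on $\mathbb R^N$. Here $B_r$ denotes concentric balls of radius $r$ in any affine coordinates.

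- **(F1)** The function $r\mapsto\log\nu(B_r)$ is concave [18].
- **(F2)** For $x\ge1$, we have $1-\nu(B_{xr})\le(1-\nu(B_r))^{(x+1)/2}$ [19].
- **(F3)** If $\nu$ is isotropic, its fourth moments are bounded above, and its density on the centered ball of radius $1/9$ is bounded below, by positive constants depending only on $N$ [20].

For a convex set $D$ of positive measure, with $H_*=\inf_DH$, we also have
$$\mathbb E_{\pi_D}e^{(H-H_*)/2}\le2^N,\qquad \mathrm{KL}(q_D\|\pi)\le-\log\pi(D).\tag{A.2}$$
For the first bound, contract $D$ by the factor $1/2$ towards the minimizer of $H$ on $\overline D$. Convexity gives $\int_De^{-(H-H_*)}\ge2^{-N}\int_De^{-(H-H_*)/2}$. The second bound holds because $q_D$ has the same mean of $H$ as $\pi_D$ and at least its entropy.

**Lemma A.1.** *If a probability measure on a convex set $D$ has mean $m$ and nonsingular covariance $\Sigma$, then $\mathcal N(m,\Sigma)(D)\ge c_N>0$.*

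*Proof.* Assume $m=0$ and $\Sigma=\mathrm{Id}$. For each unit vector $v$, some $y\in D$ satisfies $\langle y,v\rangle^2\ge(1+|y|^2/N)/2$, since both sides have mean one. The point $y/\max(1,|y|)$ lies in $\overline D$ and in the unit ball. Its component along $v$ has absolute value at least $(2N)^{-1/2}$.

Repeat this $N$ times, each time with $v$ orthogonal to the points already found. Together with the origin, these points span a simplex in the unit ball of volume at least $(2N)^{-N/2}/N!$. ∎

Every state of the algorithm therefore satisfies $q(K)\ge c_N$. Let $n$ be the number of elites. Given $(\gamma',n)$, the elites are independent with law $q(\cdot\mid K')$, as one sees by conditioning on the non-elite samples.

Put $c_1=\min(c_N,\rho)/2$. Call a step *regular* if
$$n\ge c_1M\quad\text{and}\quad c_1\le q(K')\le\rho+\beta/4.$$
By binomial tail bounds, a step is regular with probability at least $1-e^{-cM}$. Regular steps are not idle.

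From now on $B_r=\{m+Ag:|g|\le r\}$. Fix $r_0$ with $q(B_{r_0})\ge1-c_1/2$. Define $a=a(q)$ by
$$a^2=\operatorname{Var}_qH=|A^\top m|^2+\tfrac12\|\Sigma\|_{\rm HS}^2.$$
Under $q$, the variable $\log(dq/d\pi)$ has standard deviation at most $a+\sqrt N$. The inequalities of Jensen and Cauchy–Schwarz thus give
$$-\log\pi(D)\le\mathrm{KL}(q\|\pi)+C(\alpha)(1+a)\qquad\text{whenever }q(D)\ge\alpha.\tag{A.3}$$
With $C_1=2C(c_1/2)\ge2$, our Lyapunov function is
$$U=\mathrm{KL}(q\|\pi)+C_1(1+a)+a^{3/2}/L^2.$$
By (A.3), $U\ge\lambda$ in every state.

### A.2. Bounds valid in every state

**Lemma A.2.** *For $p\ge1$,*
$$\big\|\mathrm{KL}(q'\|\pi)-\mathrm{KL}(q\|\pi)\big\|_p\le C_pL(1+a),\qquad \mathbb E[a'^p;\text{ not idle}]\le C_pL^p(1+a^{p-1/2}).$$
*In particular, $\|U'-U\|_p\le C_pL(1+a)^{3/2}$.*

*Proof.* Idle steps change nothing, so we consider only non-idle steps. Let $\bar r=\max(1,|g_1|,\dots,|g_M|)$. Let $\Delta$ be the minimum of $|\det(g_{i_1}-g_{i_0},\dots,g_{i_N}-g_{i_0})|$ over distinct indices. Gram–Schmidt and a union bound give $\mathbb P(\Delta<e^{-x})\le CM^{N+1}e^{-x/N}$. Hence $\Theta=L+\bar r^2+(\log\Delta)_-$ satisfies $\|\Theta\|_p\le C_pL$.

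*The divergence.* We have
$$\mathrm{KL}(q\|\pi)=\mathbb E_qH-\tfrac12\log\det\Sigma-\tfrac N2,\qquad \mathbb E_{q'}H=\sum_iW_iH(Y_i).\tag{A.4}$$
Also $|H(Y_i)-H(m)|\le2a\bar r^2$ and $\mathbb E_qH-H(m)=\frac12\operatorname{tr}\Sigma\le Ca$. It follows that $-\log\min_iW_i\le C(1+a)\Theta$. By (A.1),
$$(\min_iW_i)^{2N}\Delta^2\le\det S\le\bar r^{2N}.$$
These estimates prove the first bound.

*The trace.* Condition on $(\gamma',n)$. For elites $i\ne j$, let $h_{ij}=W_jW_i/(1-W_j)$. Then $\sum_{i\neq j}h_{ij}=1$, and $W_i/(1-W_j)$ does not depend on $g_j$. Let $\partial$ denote the derivative in $g_j$ along $g_i-g_j$.

By convexity, the contraction $g_j\mapsto(1-x)g_j+xg_i$ maps the standardized set $K'$ into itself. The Gaussian integral of $h_{ij}\ge0$ over the image is therefore at most the integral over the whole set. Differentiating at $x=0$ gives
$$\mathbb E[\partial h_{ij}]\le\mathbb E\big[h_{ij}\big(N+\langle g_j,g_i-g_j\rangle\big)\big].$$
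Here $\partial h_{ij}=W_iW_j(\langle g_j,g_i-g_j\rangle-\langle Y_j,Y_i-Y_j\rangle)$, which sums to $\operatorname{tr}\Sigma'-\operatorname{tr}S$. Since $\operatorname{tr}S\le\bar r^2$, averaging over $(\gamma',n)$ yields
$$\mathbb E[\operatorname{tr}\Sigma';\text{ not idle}]\le N+2\,\mathbb E\bar r^2\le CL.\tag{A.5}$$

*The size $a'$.* Let $H_{\min}$ be the least value of $H$ among the elites. Since $W_i\le\exp(\bar r^2/2-H(Y_i)+H_{\min})$, the weighted standard deviation of $H$ is at most $C\Theta$. Moreover,
$$\langle m',y-m'\rangle=H(y)-H(m')-\tfrac12|y-m'|^2,\qquad |Y_i-m'|^2\le Ca\bar r^2.$$
Hence $\operatorname{tr}\Sigma'\le Ca\bar r^2$ and $a'\le C\Theta+C(a\bar r^2\operatorname{tr}\Sigma')^{1/2}$. Consequently,
$$a'^p\le C_p\Theta^p+C_p(a\bar r^2)^{p-1/2}(\operatorname{tr}\Sigma')^{1/2}.$$
Cauchy–Schwarz and (A.5) prove the second bound. The last claim follows from the two bounds. ∎

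### A.3. One step from a state with $a\le L^8$

Let $b=9N+30$, and define the radii $R<R_+$ by
$$R^2=2L-2b\log L,\qquad R_+^2=2L+2b\log L.$$

Suppose that $a\le L^8$ and that $D$ is convex with $q(D)\ge c_1$. We claim that
$$\frac{d\pi_D}{dq}(m+Ag)\le CL^{9N}e^{|g|^2/2}\,\pi_D(B_R)\qquad\text{for }|g|\le R.\tag{A.6}$$
Indeed, take $y\in D\cap B_R$ and contract $D\cap B_{r_0}$ towards $y$ by the factor $L^{-9}$. The image lies in $D\cap B_R$ and has volume at least $cL^{-9N}$ in the coordinates $g$. The oscillation of $H$ on $B_R$ is at most $8L^9$, so convexity gives $H\le H(y)+8$ on the image. This proves (A.6). The same bound holds for the density of $\pi_D$ with respect to $q(\cdot\mid D)$.

For a regular step, write
$$u_r=\pi_{K'}(B_r),\qquad \Gamma=\log(u_R/u_{r_0})\ge0.$$

**Lemma A.3** (Gain of mass). *If $a\le L^8$, then $\mathbb E[U'-U]\le C_2-\frac12\mathbb E[\Gamma;\text{ regular}]$.*

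*Proof.* Condition on a regular value of $(\gamma',n)$. Let $\nu=\pi_{K'\cap B_R}$, and let $w$ be $1/u_R$ times the density of $\pi_{K'}$ with respect to $q(\cdot\mid K')$. By (A.6), $w\le CML^{-30}$ on $B_R$.

Let $\mathcal S$ be the event that all elites lie in $B_{R_+}$ and that
$$\frac1n\sum_iw(Y_i)\mathbb 1_{B_R}(Y_i)\,\psi(Y_i)^2\ge\tfrac12\mathbb E_\nu\psi^2\quad\text{for every affine }\psi.\tag{A.7}$$
Apply Chebyshev's inequality and (F3) to the monomials of degree at most two in isotropic coordinates for $\nu$. Together with the Gaussian tail bound at $R_+$, this shows that $\mathcal S$ fails with conditional probability at most $CL^{-30}$.

Let $y_*$ minimize $H$ on the closure of $K'\cap B_{R_+}$, and let $H_*=H(y_*)$. Set
$$X=\frac1n\sum_iw(Y_i)\mathbb 1_{B_{R_+}}(Y_i)\,e^{(H(Y_i)-H_*)/2}.$$
By (A.2) and (F1),
$$\mathbb EX\le2^Nu_{R_+}/u_R\le2^Ne^{\vartheta\Gamma},\qquad \vartheta=\frac{R_+-R}{R-r_0}\xrightarrow{M\to\infty}0.\tag{A.8}$$

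Now work on $\mathcal S$. The normalizing constant $n^{-1}\sum_iw(Y_i)$ lies between $1/2$ and $X$. Taking $\psi(y)=\langle v,y-m'\rangle$ in (A.7) gives
$$\Sigma'\succeq\operatorname{Cov}(\nu)/(2X).\tag{A.9}$$
Next, $\sum_iW_ie^{(H(Y_i)-H_*)/2}\le2X$. Since $(1+\log x)^2$ is concave on $[1,\infty)$,
$$J:=\Big(\sum_iW_i(H(Y_i)-H_*)^2\Big)^{1/2}\le2(1+\log2X).$$
In the decomposition $H(Y_i)-H_*=\langle y_*,Y_i-y_*\rangle+\frac12|Y_i-y_*|^2$, both terms are nonnegative. Thus $|\Sigma'^{1/2}y_*|\le J$ and $\operatorname{tr}\Sigma'+|m'-y_*|^2\le2J$. These imply $a'\le4J$.

We also have $\mathbb E_{q'}H\le H_*+J\le\mathbb E_\nu H+J$. Using (A.4), (A.9) and (A.2), and then (A.3) for the set $K'\cap B_{r_0}$, we obtain
$$\begin{aligned}\mathrm{KL}(q'\|\pi)&\le-\log\pi(K'\cap B_R)+C(1+\log2X)\\&\le\mathrm{KL}(q\|\pi)+\tfrac12C_1(1+a)-\Gamma+C(1+\log2X).\end{aligned}$$
On $\mathcal S$, therefore,
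$$U'-U\le-\Gamma-\tfrac12C_1(1+a)+C\big(1+\log(1+2X)\big)+a'^{3/2}/L^2.$$

Take expectations. By (A.8) and Jensen's inequality, the logarithmic term has conditional mean at most $C(1+\vartheta\Gamma)$. By Lemma A.2, the last term contributes at most $CL^{-1/2}(1+a)$, which the second term absorbs. By Cauchy–Schwarz and Lemma A.2, irregular steps and the failure of $\mathcal S$ together contribute at most $CL^{13}L^{-15}$. ∎

**Lemma A.4** (Accuracy). *Fix $c_2>0$. Let $a\le L^8$, and let $D$ be convex with $q(D)\ge c_1$ and $\pi_D(B_{r_0})\ge c_2$. Consider the IS estimate of $\mathbb E_{\pi_D}\psi$ with exact likelihood ratios, from at least $c_1M$ independent samples of $q$ or of $q(\cdot\mid D)$. Its mean absolute error is at most $e^{-c\sqrt L}\|\psi\|_{L^2(\pi_D)}$, where $c$ also depends on $c_2$.*

*Proof.* By (A.6), the weights on $B_{R/2}$ are at most $CL^{9N}M^{1/4}$. This part of the estimate has variance at most $CL^{9N}M^{-3/4}\|\psi\|^2$. The remaining part has mean absolute error at most $2\pi_D(B_{R/2}^c)^{1/2}\|\psi\|$. Finally, $\pi_D(B_{R/2}^c)\le(1-c_2)^{R/(4r_0)}$ by (F2). ∎

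### A.4. Proof of Theorem 3.1

*Good states.* Call a state *good* if, in isotropic coordinates for $\pi_K$, we have $|m|\le\theta$ and $\|\Sigma-\mathrm{Id}\|\le\theta$. Here $\theta\le1/2$ is fixed so small that $q$ is then within $\beta/2$ of $q_K$ in total variation. The initial state is good.

By (A.2) and (F3), the quadratic polynomial $H-\inf_KH$ has bounded coefficients in these coordinates. By (A.4) and (A.2), a good state thus satisfies
$$a\le C,\qquad U\le\lambda+C_3.$$
In a regular step from a good state, (A.3) gives
$$\pi(K'\cap B_{r_0})\ge e^{-C_3}\pi(K).\tag{A.10}$$

Fix $c_2\le e^{-C_3}$ with $\log(1/(2c_2))\ge8(C_2+1)$. Call a regular step *covering* if $u_{r_0}\ge c_2$. Apply Lemma A.4 to the monomials of degree at most two in isotropic coordinates for $\pi_{K'}$. It shows that a covering step from a state with $a\le L^8$ leads to a good state with conditional probability at least $1-e^{-c\sqrt L}$.

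By (A.10), regular steps from good states are covering. Call a step from a good state an *accident* if it is irregular or leads to a state that is not good. An accident therefore has probability at most $\delta_M=e^{-c\sqrt L}$.

*Progress.* If the state is good and $\gamma<z$, Assumption 2.1(ii) gives $q(K)\ge\rho+\beta/2$. A regular step then has $q(K\setminus K')\ge\beta/4$. By (A.3), $\pi(K\setminus K')\ge c\,\pi(K)$, so $\lambda'\ge\lambda+c_3$ for some $c_3>0$. Since $\lambda_t$ never decreases, for every $x$,
$$\mathbb E\,\#\{t\le T:\text{ state }t\text{ is good and }x<\lambda_t\le x+c_3\}\le2.\tag{A.11}$$

*Drift.* Let $V=U+4(C_2+1)\mathbb 1_{\{\text{not good}\}}$. By Lemma A.3, $\mathbb E[V'-V]\le C$ in good states. We claim that
$$\mathbb E[V'-V]\le-1\quad\text{in every state that is not good.}\tag{A.12}$$

If $a>L^8$, Lemma A.2 gives $\mathbb E[U'-U]\le CLa-\frac12a^{3/2}/L^2\le-1$.

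Suppose that $a\le L^8$ and that the step is covering with probability at least $1/2$. Then the next state is good with probability at least $1/4$, and (A.12) follows from Lemma A.3.

In the remaining case, the step is regular but not covering with probability at least $1/4$. For such a step, (F2) gives
$$u_R\ge1-e^{-Ru_{r_0}/(2r_0)}\ge\min\{1/2,\;Ru_{r_0}/(4r_0)\}.$$
Hence $\Gamma\ge\log(1/(2c_2))$ for large $M$, and Lemma A.3 again proves (A.12).

*Excursions.* Condition on the past up to a good time $t$, and let $\tau$ be the next good time. We have $V_t\le\lambda_t+C_3$, and $V\ge\lambda_t$ at all later times. Optional stopping with (A.12) therefore gives
$$\mathbb E[\tau-t]\le C.\tag{A.13}$$

Idle steps have probability at most $1/4$. Lemma A.2 and Young's inequality thus yield $\mathbb Ea'^9\le a^9/2+L^C$ in every state, so $\sup_j\mathbb Ea_{t+j}^9\le L^C$. By Lemma A.2 again, all later increments of $V$ have sixth moments at most $L^C$.

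Let $\mathcal M_j$ be the martingale part of $V_{t+j}-V_t$. Burkholder's inequality gives $\mathbb E|\mathcal M_j|^6\le L^Cj^3$. On the event $\tau=t+j$, we have
$$\lambda_\tau-\lambda_t\le V_\tau-V_t+C_3\le C-j+\mathcal M_j.$$
Consequently, for all $x>0$,
$$\mathbb P(\lambda_\tau-\lambda_t\ge x)\le L^C\sum_{j\ge1}\frac{j^3}{(x+j)^6}\le L^Cx^{-2}.\tag{A.14}$$

*Number of iterations.* Put $\lambda_*=\log(1/P)$. For $t\le T$ we have $0\le\lambda_t\le\lambda_*$. By (A.11), the expected number of good times up to $T$ is at most $C(1+\lambda_*)$. Together with (A.13), this bounds $\mathbb E[T]$ as claimed.

*The final iteration.* Suppose that state $T$ is not good or that step $T$ is irregular. Let $t$ be the last good time up to $T$. Then step $t$ is an accident. Moreover $\tau\ge T+1$, so $\lambda_\tau\ge\lambda_*$. Summing over good times with (A.11) and (A.14) bounds the probability of this event by
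$$2\sum_{i\ge0}\min\{\delta_M,\;L^C(ic_3)^{-2}\}\le L^C\delta_M^{1/2}\le e^{-c\sqrt L}.$$

Outside this event, the convex set $D=\{f\ge z\}$ satisfies $K'\subset D\subset K$ at time $T$. By regularity and (A.10), it meets the hypotheses of Lemma A.4. Apply that lemma to the new samples with $\psi=1$, and use Markov's inequality. After decreasing $c$, this proves the error bound. ∎

### A.5. Proof of Proposition 3.2

Part (i) follows from Lemma A.1.

For (ii), concavity gives convex superlevel sets and $P>0$. Each set $\{F=\gamma\}$ lies in the boundary of a convex set, so it is null. It remains to show that $\liminf q_K(K)>0.44$ along any sequence of noise strengths $\varepsilon\to0$ and levels $\gamma<z$. We pass to subsequences freely.

Concavity implies $\nabla F\ne0$ on $\{F\le z\}$. With $e=\nabla F(0)/|\nabla F(0)|$, the functions
$$f_\varepsilon(y)=\frac{F(\sqrt\varepsilon\,y)-F(0)}{\sqrt\varepsilon\,|\nabla F(0)|}\tag{A.15}$$
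converge locally uniformly to $\langle e,y\rangle$ and lie below it. Write $K=\{f_\varepsilon>h\}$.

If $h$ stays bounded above, then $K$ converges to a half-space or to $\mathbb R^N$. The moments of $\pi_K$ converge by dominated convergence. The limiting mean lies in the limiting set, so $\lim q_K(K)\ge1/2$.

Now let $h\to\infty$. Let $rv$, with $|v|=1$, be the point of $\overline K$ closest to the origin. Then $r\ge h\to\infty$. The instanton $\eta=\sqrt\varepsilon\,rv$ stays bounded, and $\nabla F(\eta)$ is a positive multiple of $v$ that stays bounded away from zero.

Following the local scaling in [1], write $y=(r+s/r)v+u$ with $u\perp v$. The density of $\pi_K$ is proportional to $\exp(-s-s^2/(2r^2)-|u|^2/2)$ on $K$, and $K\subset\{s\ge0\}$. By Taylor's formula, the indicator of $K$ converges almost everywhere to that of $\{s>\frac12\langle u,Bu\rangle\}$. Here $B\succeq0$ is a limit of the tangential parts of $-|\eta|\,\nabla^2F(\eta)/|\nabla F(\eta)|$. All moments converge by dominated convergence.

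In the limit, $u\sim\mathcal N(0,(\mathrm{Id}+B)^{-1})$ and $s=Q+E$. The variable $E$ is standard exponential and independent of $u$, and
$$Q=\tfrac12\langle u,Bu\rangle=\sum_i\alpha_i\xi_i^2,\qquad0\le\alpha_i<\tfrac12,$$
with independent standard Gaussians $\xi_i$. Put $\omega=\operatorname{Var}Q=2\sum_i\alpha_i^2$.

By symmetry, $s$ and $u$ are uncorrelated. Under the Gaussian fit, $s\sim\mathcal N(1+\mathbb EQ,1+\omega)$ is therefore independent of $u$. Hence $\lim q_K(K)\ge\mathbb P(Z>0)$, where $Z=\sqrt{1+\omega}\,\xi_0-(Q-\mathbb EQ)$.

At $x>0$, the characteristic function of $Z$ has modulus at most $e^{-(1+\omega)x^2/2}$. Its argument is $\sum_i(\alpha_ix-\frac12\arctan2\alpha_ix)$, which lies in $[0,\omega x^3/3]$. Fourier inversion gives
$$\Big|\mathbb P(Z>0)-\frac12\Big|\le\frac{\omega}{3\pi}\int_0^\infty x^2e^{-(1+\omega)x^2/2}\,dx=\frac{\omega\,(1+\omega)^{-3/2}}{3\sqrt{2\pi}}<0.052.\qquad∎$$

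## Appendix B. Proofs for the collapse analysis

In this appendix, constants depend only on $\rho$ unless indicated otherwise. Let $c_\rho>0$ be the standard normal $(1-\rho)$-quantile.

### B.1. Concentration of the weights

**Lemma B.1.** *Let $h_1,\dots,h_k$ be independent standard Gaussian vectors in $\mathbb R^{N-1}$, with $N\ge2$. Let $W_i\propto\exp(x_i+|h_i|^2/2)$ for arbitrary constants $x_i$. Then*
$$\mathbb E\Big[1-\sum_iW_i^2\Big]\le C\sqrt{\log(2k)/N}+ke^{-cN}.$$

*Proof.* Put $D_i=\sum_jh_{ij}\tanh h_{ij}$ and $Z_i=D_i-\sum_j\cosh^{-2}h_{ij}$. Gaussian integration by parts gives $\mathbb EZ_i=0$ and
$$\sum_i\mathbb E[W_i(1-W_i)D_i]=\sum_i\mathbb E[W_iZ_i]\le\mathbb E\max_iZ_i\le C\sqrt{N\log2k}.$$
The last step uses that each $Z_i$ is a sum of $N-1$ independent centered subgaussian variables. Finally, $D_i\ge0$, and Hoeffding's inequality gives $\mathbb P(D_i\le(N-1)/8)\le e^{-cN}$. ∎

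### B.2. Narrow proposals are trapped

Suppose that $f$ is $C^2$ with $\|\nabla^2f\|\le\kappa$ on a ball around $m$. Define
$$d^2=\operatorname{tr}\Sigma+|A^\top m|^2,\qquad \sigma=|A^\top\nabla f(m)|,\qquad \Xi=d+\kappa d^2/\sigma.$$
When $\Xi$ is small, the density of $\pi$ is nearly constant and $f$ is nearly linear on the scale of the proposal.

**Lemma B.2.** *There are $c_0,N_0$ such that the following holds for $N\ge N_0$ and $N/\rho<M\le e^{c_0N}$. For each $\delta>0$ there is $\Xi_*=\Xi_*(\delta,N,M,\rho)>0$ with this property. Suppose that $f$ is $C^2$ with $\|\nabla^2f\|\le\kappa$ on the ball of radius $2$ around $m$, and that*
$$\sigma>0,\qquad \Xi\le\Xi_*,\qquad f(m)\ge\gamma-\tfrac\kappa2\operatorname{tr}\Sigma.$$
*Then, with probability at least $1-\delta$, all future samples lie within distance $1$ of $m$.*

*Proof.* We first treat one step with small $\Xi$. Choose $A$ so that $A^\top\nabla f(m)=\sigma e_1$, and let
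$$G=\Big\{\max_i|g_i|\le\Xi^{-1/8},\quad\min_{i\ne j}|g_{i1}-g_{j1}|\ge\Xi^{1/2}\Big\}.$$
Then $\mathbb P(G^c)\le C_{N,M}\Xi^{1/2}$. On $G$, all samples lie within $d\,\Xi^{-1/8}\le\Xi^{7/8}$ of $m$. The condition $f(m)\ge\gamma-\frac\kappa2\operatorname{tr}\Sigma$ passes to the next state, by averaging Taylor's formula at $m'$ over the elites. We will show that
$$\mathbb E[(\Xi'/\Xi)^{1/4};G]\le\tfrac12.\tag{B.1}$$

*A pathwise bound.* Consider a non-idle step on $G$, and put $\Lambda=\sum_{i\ne j}W_iW_j$. The positive semidefinite matrix $Q=(A^\top A+A^\top mm^\top A)/d^2$ has trace one. Since $|m'-m|\le1$,
$$d'^2\le3d^2\operatorname{tr}(QS).$$
By (A.1), $\|S\|\le2\Lambda\Xi^{-1/4}$ and $S_{11}\ge\Lambda\Xi/2$. Therefore
$$\sigma'\ge\sigma\sqrt{S_{11}}-\|S\|^{1/2}\kappa d^2\,\Xi^{-1/8}\ge(1-2\Xi^{1/4})\,\sigma\sqrt{S_{11}}\ge\tfrac12\sigma\sqrt{S_{11}}>0.$$

With $x=\operatorname{tr}(QS)/\Lambda$ and $y=S_{11}/\Lambda$, these bounds give $\Xi'/\Xi\le6\sqrt\Lambda\,(\sqrt x+x/\sqrt y)$. By (A.1) and the convexity of $y^{-1/4}$,
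$$(\Xi'/\Xi)^{1/4}\le2\Lambda^{1/8}(2+2x+y^{-1/4})\le2\Lambda^{1/8}\sum_{i\ne j}\frac{W_iW_j}{\Lambda}\Psi_{ij},\tag{B.2}$$
where
$$\Psi_{ij}=2+\langle g_i-g_j,Q(g_i-g_j)\rangle+2|g_{i1}-g_{j1}|^{-1/2}.$$
For each fixed pair $i\neq j$ among the $M$ samples, $\|\Psi_{ij}\|_{3/2}\le C$.

*Atypical samples.* Let $I$ index the $k$ largest first coordinates $g_{i1}$, and let $\hat c$ be the next largest. Let $\Omega$ be the event that $c_\rho/2\le\hat c\le c_\rho+1$ and that $N/2\le|g_i|^2\le2N$ for all $i\in I$. Since $M>N$, we have $\mathbb P(\Omega^c)\le CMe^{-cN}$.

On $G$ we always have $(\Xi'/\Xi)^{1/4}\le2\sum_{i\ne j}\Psi_{ij}$, with the sum over all samples. This includes idle steps. By Hölder's inequality, $\Omega^c$ contributes at most $CM^2(Me^{-cN})^{1/3}$ to the left side of (B.1).

*Typical samples.* On $G$,
$$|f(Y_i)-f(m)-\sigma g_{i1}|\le\sigma\Xi^{3/4}/2,$$
so $f$ ranks the samples by their first coordinates. Also $f(m)\ge\gamma-\sigma\Xi/2$. On $G\cap\Omega$ the safeguard is therefore inactive, and the elite set is $I$.

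Moreover, $|H(Y_i)-H(m)|\le2\Xi^{7/8}$. The weights are thus within a factor $2$ of the normalized weights $W_i^\circ\propto e^{|g_i|^2/2}$, $i\in I$. Replacing $W$ and $\Lambda$ in (B.2) by $W^\circ$ and the corresponding $\Lambda^\circ$ costs at most a factor $16$.

Condition on $I$, $\hat c$ and the radii $|g_i|$ for $i\in I$. These determine $\Omega$ and $W^\circ$. The vectors $g_i$, $i\in I$, are then independent and uniform on the caps $\{g_1>\hat c\}$ of their spheres. On $\Omega$ and for large $N$, each cap has relative area at least $c$.

A uniform point on one of these spheres has covariance at most $2\,\mathrm{Id}$, and its first coordinate has a bounded density. The conditional mean of $\Psi_{ij}$ is therefore at most $C$. Hence $\Omega$ contributes at most $C(\mathbb E\Lambda^\circ)^{1/8}$.

Apply Lemma B.1 conditionally on all first coordinates. Altogether,
$$\mathbb E[(\Xi'/\Xi)^{1/4};G]\le C\Big(\sqrt{\log(2M)/N}+Me^{-cN}\Big)^{1/8}+CM^2(Me^{-cN})^{1/3}.$$
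For small $c_0$ and large $N_0$, this proves (B.1).

*Iteration.* Choose $\vartheta$ so small that the above applies whenever $\Xi\le\vartheta$, and that $\sum_{t\ge0}(\vartheta2^{-t})^{7/8}\le1$. Count time from the given state. Let $E_t$ be the event that, for all $j<t$, we have $\Xi_j\le\vartheta2^{-j}$ and $G$ occurs at step $j$.

On $E_t$, all samples so far lie within distance $1$ of the initial mean, so the Hessian bound remains available. By (B.1), $\mathbb E[\Xi_t^{1/4};E_t]\le2^{-t}\Xi_*^{1/4}$. Markov's inequality gives
$$\mathbb P(E_t\setminus E_{t+1})\le2^{-3t/4}(\Xi_*/\vartheta)^{1/4}+C_{N,M}(\vartheta2^{-t})^{1/2}.$$
The sum over $t$ is at most $\delta$ if first $\vartheta$ and then $\Xi_*$ are chosen small enough. ∎

### B.3. Proof of Theorem 4.1

Fix $\delta>0$ and take $\Xi_*$ from Lemma B.2.

*The linear run enters the trap.* First run the algorithm with $f(y)=\langle e,y\rangle$, where $e=\nabla F(0)/|\nabla F(0)|$. Every state satisfies $f(m)>\gamma$. We claim that $\mathbb P(d'\le\Xi_*/2)$ is bounded below uniformly over these states.

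Choose $A$ as in Lemma B.2. For $r\le1$, let $G_r$ be the event that $|g_i|\le r$ and $g_{i1}>0$ for all $i$. Its probability is positive and independent of the state. On $G_r$ there are $k$ elites, and $|A^\top m'|\le d+d^2$. Hence
$$d'\le\|S\|^{1/2}(2d+d^2)\le r\sqrt{2\Lambda}\,(2d+d^2).\tag{B.3}$$

The log-weight $\ell(g)=|g|^2/2-H(m+Ag)$ has variance $\frac12\|\mathrm{Id}-A^\top A\|_{\rm HS}^2+|A^\top m|^2$. This is at least $d^2/2$ when $d$ is large in terms of $N$.

A polynomial $\psi$ of degree at most two in standard Gaussians satisfies $\mathbb P(|\psi|\le x\|\psi\|_2)\le C\sqrt x$ [21]. Thus all differences $|\ell(g_i)-\ell(g_j)|$ exceed $\sqrt d$, except with probability $CM^2d^{-1/4}$. When they do, $\Lambda\le2Me^{-\sqrt d}$.

By (B.3) with $r=1$, there is therefore $d_1$ such that $\mathbb P(d'\le\Xi_*/2)\ge\mathbb P(G_1)/2$ whenever $d\ge d_1$. For $d<d_1$, use (B.3) with a sufficiently small fixed $r$. This proves the claim. Hence the first time $t_0\ge1$ with $d_{t_0}\le\Xi_*/2$ is almost surely finite.

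*Coupling.* The algorithm for (2.1) is the algorithm for the function $f_\varepsilon$ of (A.15), with a threshold that tends to infinity as $\varepsilon\downarrow0$. On bounded sets, $f_\varepsilon$ converges in $C^2$ to $\langle e,y\rangle$.

Drive both runs by the same Gaussian vectors, using symmetric square roots of the covariances. Up to time $t_0$, the linear run makes finitely many comparisons between function values at distinct samples, and almost surely all of them are strict. With probability tending to one as $\varepsilon\downarrow0$, the two runs therefore have the same samples and proposals up to $t_0$.

With probability tending to one, the hypotheses of Lemma B.2 also hold for $f_\varepsilon$ at time $t_0$, with $\kappa=O(\sqrt\varepsilon)$. These events are determined by the past at the stopping time $t_0$. By Lemma B.2, all later samples then stay within distance $1$ of $m_{t_0}$ with conditional probability at least $1-\delta$.

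The linear run does not depend on $\varepsilon$. Hence there is $r<\infty$ such that, for all small $\varepsilon$, every sample lies in the ball of radius $r$ with probability at least $1-3\delta$. For small $\varepsilon$ we have $F(\sqrt\varepsilon\,y)<z$ on this ball, so $T=\infty$ on that event. Since $\delta$ is arbitrary, both statements follow. No step of this appendix requires the levels to be monotone, so the proof also applies without the safeguard. ∎
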